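# Convex envelopes of epi-pointed functions via the minimal norm of Fenchel subgradients

Claude

*Autonomous unpublished manuscript*

**Abstract**

Correa, García and Hantoute proved that an inclusion between Fenchel subdifferentials determines the lower semicontinuous (lsc) convex envelope of an epi-pointed function $f$ on a Banach space, up to a constant and a recession term. We strengthen this to a comparison principle whose hypothesis is a single scalar inequality. It involves only the distance from one fixed point of $\operatorname{dom}f^*$ to the subgradients lying in $\overline{\operatorname{dom}f^*}$. In particular, consider two epi-pointed functions, bounded below, whose conjugates have domains with the same closure. Their lsc convex envelopes differ by a constant as soon as the minimal norms of their subgradients agree. Subgradients are taken for the weak\*\* lsc envelopes, or for the functions themselves if these are lsc and the space has the Radon–Nikodym property. One fixed ε-subdifferential gives the comparison with the optimal error ε. In that form, epi-pointedness can be omitted exactly when the space is finite-dimensional.

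**Key words.** integration, lsc convex envelope, epi-pointed functions, ε-subdifferential, slope, comparison principle.

**Mathematics Subject Classification (2020):** 49J52, 26B25, 46B22.

## 1 Introduction

Two proper lsc convex functions on a Banach space $X$ with $\partial f\subset\partial g$ differ by a constant [16]. For nonconvex functions one can only hope to recover the lsc convex envelope. This was done for *epi-pointed* functions, those with $\operatorname{int}(\operatorname{dom}f^*)\neq\emptyset$, by Benoist and Daniilidis [1] in spaces with the Radon–Nikodym property (RNP), and by Correa, García and Hantoute [3] in all Banach spaces. Write $\bar f$ for the weak\*\* lsc envelope of $f$ on $X^{**}$. The main result of [3], Theorem 9, in the form given in Remark 2(iii) there, says that for epi-pointed $f$

$$\partial\bar f(x)\subset\partial\bar g(x)\ \text{ for all }x\in X^{**}\quad\Longrightarrow\quad f^{**}=g^{**}\,\square\,\sigma_{\operatorname{dom}f^*}+\text{constant}.\tag{1}$$

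Later work treats normed spaces [12], locally convex spaces [5], and arbitrary functions by means of ε-subdifferentials [4]. These criteria also compare whole subdifferentials.

For convex functions much less information is needed. If such a function is bounded below, it is determined up to a constant by the scalar function $x\mapsto d(0,\partial f(x))$. This was shown in Hilbert spaces by Boulmezaoud, Cieutat and Daniilidis [2] (smooth case) and by Pérez-Aros, Salas and Vilches [13], and in Banach spaces by Thibault and Zagrodny [17]. See [6, 9] for stability and for functions unbounded below. Ivanov and Zlateva [11] deduced the convex integration theorem from results of this kind.

We prove that scalar information also suffices in the nonconvex setting of (1). To our knowledge this is new even in $\mathbb R^n$.

The convex theorems cannot simply be applied to the envelopes. Indeed, $\partial f$ is empty wherever $f$ differs from its envelope, so the data say nothing about the slope of the envelope outside a set that may be finite. The nonconvex determination theorems of [7, 8, 17] concern other quantities, such as the local and the global metric slope. For instance, take the function on the Euclidean plane equal to $0$ at $(\pm1,0)$, to $1$ at $(0,1)$ and to $+\infty$ elsewhere. At $(0,1)$ its local slope is $0$ and its global slope is $1/\sqrt2$, while the minimal norm of its subgradients is $1$.

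### 1.1 Problem formulation and notation

Throughout, $X$ is a real Banach space. A function is *proper* if it takes values in $\mathbb R\cup\{+\infty\}$ and is finite somewhere. For $\varepsilon\ge0$ and $f(x)\in\mathbb R$ we set

$$\partial_\varepsilon f(x):=\{p\in X^*\mid f(x)+f^*(p)\le\langle p,x\rangle+\varepsilon\},\qquad f^*(p):=\sup_X\,(p-f).$$

This set is empty if $f(x)\notin\mathbb R$, and $\partial:=\partial_0$. The largest convex minorant and the largest lsc convex minorant of $f$ are $\operatorname{co}f$ and $\overline{\operatorname{co}}f$. The symbols $\mathrm I_A$, $\sigma_A$ and $\square$ denote the indicator function, the support function and the inf-convolution. In (1) the inf-convolution is taken in $X^{**}$. Interiors and closures in $X^*$ refer to the norm. We put $d(a,\emptyset)=+\infty$ and

$$s_\varepsilon f(x):=d(0,\partial_\varepsilon f(x)).$$

The function $\bar f$ is the largest $\sigma(X^{**},X^*)$-lsc function on $X^{**}$ that lies below $f$ on $X$. Its conjugate and its subgradients are taken in $X^*$, and $(\bar f)^*=f^*$. A *strong minimizer* is a minimizer to which every minimizing sequence converges.

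**Problem formulation.** Let $f$ be epi-pointed and $Q=\overline{\operatorname{dom}f^*}$. The inclusion in (1) implies

$$d(a,Q\cap\partial\bar g(x))\le d(a,\partial\bar f(x))\quad\text{for all }x\in X^{**}\tag{2}$$

for every $a\in\operatorname{dom}f^*$. We ask what follows when (2) is known for just one such $a$. Our main result, Theorem 3, gives

$$f^*(p)-f^*(a)\le g^*(p)-g^*(a)\quad\text{for all }p\in Q.$$

Letting $a$ vary recovers (1). Moreover, if $\operatorname{int}Q\subset\operatorname{dom}g^*$, then equality in (2) for a single $a$ already gives the conclusion of (1) (Theorem 4). The point $a$ may lie on the boundary of $Q$, so $f-a$ need not be coercive or have a minimizer.

The convex theorem of [17] needs neither epi-pointedness nor a condition on the domains of the conjugates, and so it is not contained in ours. Examples 1 and 2 show that without convexity neither restriction can be removed.

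Section 2 proves the comparison estimate for a general pairing. Section 3 derives the integration formulas and examines their hypotheses. Section 4 constructs the envelope from the scalar data and $Q$, when $Q$ is weak\* closed.

## 2 Comparison of subgradients of minimal norm

In this section $E$ is a Banach space, $Y$ is a vector space, and $\langle\cdot,\cdot\rangle$ is a bilinear form on $E\times Y$ such that

$$|x|:=\sup_{\|p\|\le1}\langle p,x\rangle<+\infty\quad\text{for all }x\in Y.$$

Conjugates and ε-subgradients of functions on $Y$ are taken in $E$. We consider a proper function $f$ on $Y$ and a convex set $Q\subset E$ with

$$\emptyset\ne\operatorname{int}Q\subset\operatorname{dom}f^*.\tag{3}$$

Being convex and lsc on a Banach space, $f^*$ is continuous on $\operatorname{int}Q$. Hence each $b\in\operatorname{int}Q$ is the centre of a closed ball, of some radius $r>0$, on which $f^*$ is bounded above by some $M\in\mathbb R$. Fenchel's inequality then gives

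$$f(x)-\langle b,x\rangle+M\ge r|x|\quad\text{for all }x\in Y.\tag{4}$$

**Definition 1** *Let $\varepsilon\geq0$. A set $T\subset Y$ is an ε-test set for $(f,Q)$ if for every $p\in\operatorname{int}Q$ and $\eta>0$ there is $x\in T$ with*

$$p\in\partial_\eta f(x)\quad\text{and}\quad d(p,Q\cap\partial_\varepsilon f(x))\le\eta.$$

We shall use Stegall's variational principle in the following form [15, Chapter 5]. Suppose that $X$ has the RNP and that $\phi$ is proper and lsc, with $\phi\ge r\|\cdot\|-M$ for some $r>0$ and $M\in\mathbb R$. Then $\phi-w$ has a strong minimizer for some $w\in X^*$ of arbitrarily small norm.

**Lemma 1** *Assume* (3).

(i) *If $\varepsilon>0$, then $Y$ is an ε-test set for $(f,Q)$.*

(ii) *If $f$ is defined on $X$ and $E=X^*$, then $X^{**}$ is a $0$-test set for $(\bar f,Q)$.*

(iii) *If $Y=X$ has the RNP, $E=X^*$ and $f$ is lsc, then the strong minimizers of the functions $f-p$, $p\in\operatorname{int}Q$, form a $0$-test set for $(f,Q)$.*

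**Proof.** Fix $p\in\operatorname{int}Q$ and $\eta>0$.

(i) Since $f^*(p)$ is finite, there is $x$ with $p\in\partial_{\min\{\varepsilon,\eta\}}f(x)$.

(ii) The function $\bar f$ is proper and has conjugate $f^*$. By (4) with $b=p$, the sublevel sets of $\bar f-p$ are bounded, hence weak\*\* compact. So $\bar f-p$ has a minimizer $x$, and $p\in\partial\bar f(x)$.

(iii) By (4) with $b=p$ and Stegall's principle, there are $p_k\to p$ in $\operatorname{int}Q$ such that $f-p_k$ has a strong minimizer $x_k$. For large $k$,

$$\tfrac r2\|x_k\|-M\le f(x_k)-\langle p_k,x_k\rangle=-f^*(p_k),$$

so $(x_k)$ is bounded. Consequently

$$f(x_k)+f^*(p)-\langle p,x_k\rangle=f^*(p)-f^*(p_k)+\langle p_k-p,x_k\rangle\to0.$$

As $p_k\in Q\cap\partial f(x_k)$, the point $x_k$ has the required properties for large $k$. ■

For a proper function $g$ on $Y$ we put

$$g_Q(x):=\sup_{q\in Q}\{\langle q,x\rangle-g^*(q)\}\le g(x).$$

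The next proof borrows two devices. Multiplying $f$ by a factor larger than one is customary in slope comparisons [7, 8]. The alternation between primal and dual points in Step 1 is an inexact form of the DC algorithm [14]. We combine them with a small linear perturbation of $f$ and an argument that improves the factor step by step.

**Proposition 2** *Let $f,g$ be proper functions on $Y$, with $f$ bounded below. Let $Q$ be a convex set containing $0$ and satisfying* (3). *Let $\varepsilon\ge0$ and $\kappa\ge1$, and let $T$ be an ε-test set for $(f,Q)$. If*

$$d(0,Q\cap\partial_\varepsilon g(x))\le\kappa\,d(0,Q\cap\partial_\varepsilon f(x))\quad\text{for all }x\in T,\tag{5}$$

*then $g$ is bounded below and*

$$g_Q-\inf g\le\kappa\,(f-\inf f)+\varepsilon\quad\text{on }Y.$$

**Proof.** We may assume that $\inf f=0$. The right-hand side of (5) is finite at some point of $T$, so $Q\cap\operatorname{dom}g^*\neq\emptyset$. Fix $b,r,M$ as in (4), and put $\beta:=\|b\|+1$.

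For $\lambda>\kappa$ and $0<t\le1-1/\lambda$ define

$$f_t:=f-t\langle b,\cdot\rangle+tM,\qquad P(q):=\frac q\lambda+tb,\qquad R:=\frac{t\beta}{1/\kappa-1/\lambda}.$$

By (4),

$$f_t(x)\ge(1-t)f(x)+tr|x|.\tag{6}$$

If $q\in Q$, then $q/(\lambda(1-t))\in Q$, because $0\in Q$ and $\lambda(1-t)\ge1$. Since $b\in\operatorname{int}Q$, it follows that $P(q)\in\operatorname{int}Q$. Thus

$$\Delta(q):=\lambda f^*(P(q))-\lambda tM-g^*(q)$$

is finite for $q\in Q\cap\operatorname{dom}g^*$. For every $x\in\operatorname{dom}f$ we have the identity

$$\Delta(q)=\langle q,x\rangle-g^*(q)-\lambda f_t(x)+\lambda\big[f(x)+f^*(P(q))-\langle P(q),x\rangle\big].\tag{7}$$

The bracket is nonnegative, and it is at most $\eta$ exactly when $P(q)\in\partial_\eta f(x)$.

*Step 1. For each $q_0\in Q\cap\operatorname{dom}g^*$ there are $x\in\operatorname{dom}f$ and $q\in\partial_\varepsilon g(x)$ such that*

$$\|q\|\le R\quad\text{and}\quad\Delta(q_0)\le g_Q(x)-\lambda f_t(x)+\lambda t.\tag{8}$$

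Let $\eta_n:=2^{-n-2}t$ for $n\ge0$. Given $q_n\in Q\cap\operatorname{dom}g^*$, put $p_n:=P(q_n)$. By Definition 1 there is $x_n\in T$ with

$$p_n\in\partial_{\eta_n}f(x_n),\qquad \rho_n:=d(0,Q\cap\partial_\varepsilon f(x_n))\le\|p_n\|+\eta_n.$$

By (7),

$$\Delta(q_n)\le g_Q(x_n)-\lambda f_t(x_n)+\lambda\eta_n.\tag{9}$$

By (5) there is $q_{n+1}\in Q\cap\partial_\varepsilon g(x_n)$ with $\|q_{n+1}\|\le\kappa(\rho_n+\eta_n)$. We stop if $\|q_{n+1}\|\le R$. Otherwise, the definition of $R$ gives

$$\|p_{n+1}\|\le\frac{\|q_{n+1}\|}\lambda+t\|b\|<\frac{\|q_{n+1}\|}\kappa-t\le\rho_n+\eta_n-t.$$

This has two consequences. First, $\|p_{n+1}\|\le\|p_n\|-t/2$, so the process stops after finitely many steps. Second, $\|p_{n+1}\|<\rho_n$. Since $p_{n+1}\in Q$, this forces $p_{n+1}\notin\partial_\varepsilon f(x_n)$. Using (7) and $q_{n+1}\in\partial_\varepsilon g(x_n)$, and then (9), we obtain

$$\begin{aligned}\Delta(q_{n+1})&\ge g(x_n)-\varepsilon-\lambda f_t(x_n)+\lambda\varepsilon\\&\ge g_Q(x_n)-\lambda f_t(x_n)\ \ge\ \Delta(q_n)-\lambda\eta_n.\end{aligned}$$

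Let $N$ be the index at which the process stops. Add these inequalities for $n<N$ and use (9) for $n=N$. As $\sum\eta_n\le t$, we get (8) with $x=x_N$ and $q=q_{N+1}$.

*Step 2.* Fix $y\in\operatorname{dom}g$. Call a number $\lambda>\kappa$ *admissible* if

$$g_Q\le\lambda f+g(y)+\varepsilon\quad\text{on }Y,$$

and put

$$\theta(\lambda):=\min\Big\{1,\ \Big(\frac\lambda\kappa-1\Big)\frac r\beta\Big\}.$$

*We claim that $\lambda$ is admissible if $\theta(\lambda)=1$, and also if $(1-\theta(\lambda))\mu<\lambda$ for some admissible $\mu$.*

Write $\theta=\theta(\lambda)$, and note that $\theta R\le\lambda tr$. Fix $q_0\in Q\cap\operatorname{dom}g^*$. For small $t>0$, take $x$ and $q$ from Step 1. Since $q\in\partial_\varepsilon g(x)$,

$$g_Q(x)\le g(x)\le g(y)+\varepsilon+R|y|+R|x|.\tag{10}$$

If $\theta=1$, then (10), (6) and $f\ge0$ yield

$$g_Q(x)\le g(y)+\varepsilon+R|y|+\lambda f_t(x).\tag{11}$$

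If $\theta<1$, we average (10) and the inequality $g_Q(x)\le\mu f(x)+g(y)+\varepsilon$ with weights $\theta$ and $1-\theta$. This gives

$$g_Q(x)\le g(y)+\varepsilon+R|y|+\lambda tr|x|+(1-\theta)\mu f(x).$$

For small $t$ we have $(1-\theta)\mu\le\lambda(1-t)$, and (11) follows again from (6).

By (8) and (11), $\Delta(q_0)\le g(y)+\varepsilon+R|y|+\lambda t$. Applying (7) at an arbitrary $z\in\operatorname{dom}f$, we find

$$\langle q_0,z\rangle-g^*(q_0)\le\lambda f_t(z)+g(y)+\varepsilon+R|y|+\lambda t.$$

The point $x$ no longer appears. Let $t\downarrow0$, so that $R\to0$ and $f_t(z)\to f(z)$. Taking the supremum over $q_0$ then proves the claim.

*Step 3.* All large $\lambda$ are admissible, because $\theta(\lambda)=1$ for them. Let $\lambda_0$ be the infimum of the admissible numbers, and suppose that $\lambda_0>\kappa$.

Since $\theta$ is continuous and $\theta(\lambda_0)>0$, there is $\lambda\in(\kappa,\lambda_0)$ with $(1-\theta(\lambda))\lambda_0<\lambda$. The same inequality holds with $\lambda_0$ replaced by an admissible $\mu$ close enough to it. By Step 2, $\lambda$ is admissible, a contradiction.

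Hence $\lambda_0=\kappa$, and

$$g_Q(z)\le\kappa f(z)+g(y)+\varepsilon\quad\text{for all }z\in\operatorname{dom}f,\ y\in\operatorname{dom}g.$$

As $g_Q(z)>-\infty$, the function $g$ is bounded below. It remains to take the infimum over $y$. ■

## 3 Integration formulas using the minimal norm of subgradients

We return to the Banach space $X$ and state the main result. For epi-pointed $f$ the basic choice is $Q=\overline{\operatorname{dom}f^*}$. This set satisfies (3) and contains every ε-subgradient of $f$ and of $\bar f$. Smaller sets $Q$ give local versions.

**Theorem 3** *Let $f,g$ be proper functions on a Banach space $X$. Let $Q\subset X^*$ be convex with $\emptyset\ne\operatorname{int}Q\subset\operatorname{dom}f^*$, and let $a\in Q\cap\operatorname{dom}f^*$. Assume one of the following.*

(a) *$\varepsilon=0$, and $d(a,Q\cap\partial\bar g(x))\le d(a,Q\cap\partial\bar f(x))$ for all $x\in X^{**}$.*

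(b) *$\varepsilon>0$ is fixed, and $d(a,Q\cap\partial_\varepsilon g(x))\le d(a,Q\cap\partial_\varepsilon f(x))$ for all $x\in X$.*

(c) *$\varepsilon=0$, $X$ has the RNP, $f$ is lsc, and $d(a,Q\cap\partial g(x))\le d(a,Q\cap\partial f(x))$ whenever $x$ is a strong minimizer of $f-p$ for some $p\in\operatorname{int}Q$.*

*Then $g^*(a)$ is finite and*

$$f^*(p)-f^*(a)\le g^*(p)-g^*(a)+\varepsilon\quad\text{for all }p\in Q.\tag{12}$$

*If, in addition, $\operatorname{dom}g^*\subset Q$, then*

$$\overline{\operatorname{co}}g+g^*(a)\le\overline{\operatorname{co}}f+f^*(a)+\varepsilon.\tag{13}$$

**Proof.** Replacing $f,g,Q$ by $f-a,\ g-a,\ Q-a$, we may assume that $a=0$. Then $\inf f=-f^*(0)$ is finite.

In cases (b) and (c), Lemma 1 allows us to apply Proposition 2 with $Y=X$, $E=X^*$ and $\kappa=1$. So $g^*(0)=-\inf g$ is finite, and

$$\langle p,z\rangle-g^*(p)+g^*(0)\le f(z)+f^*(0)+\varepsilon\quad\text{for all }p\in Q,\ z\in X.$$

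Taking the supremum of $\langle p,z\rangle-f(z)$ over $z$ gives (12).

In case (a), Lemma 1(ii) and the hypothesis show that $\bar g$ has a subgradient somewhere, so $\bar g$ is proper. The same argument applies with $Y=X^{**}$ to $\bar f$ and $\bar g$, whose conjugates are $f^*$ and $g^*$.

If $\operatorname{dom}g^*\subset Q$, then (12) holds on all of $X^*$, and conjugation gives (13). ■

Equality of the distances yields the integration formula of [3] from scalar data.

**Theorem 4** *Let $f,g$ be proper functions on $X$ with $\emptyset\ne\operatorname{int}(\operatorname{dom}f^*)\subset\operatorname{dom}g^*$. Put $Q=\overline{\operatorname{dom}f^*}$ and fix $a\in\operatorname{dom}f^*$. Assume one of the following.*

(a) *$\varepsilon=0$, and $d(a,\partial\bar f(x))=d(a,Q\cap\partial\bar g(x))$ for all $x\in X^{**}$.*

(b) *$\varepsilon>0$ is fixed, and $d(a,\partial_\varepsilon f(x))=d(a,Q\cap\partial_\varepsilon g(x))$ for all $x\in X$.*

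(c) *$\varepsilon=0$, $X$ has the RNP, $f$ and $g$ are lsc, and $d(a,\partial f(x))=d(a,Q\cap\partial g(x))$ for all $x\in X$.*

*Then $c:=g^*(a)-f^*(a)$ is finite and, on $X^{**}$,*

$$g^{**}\,\square\,\sigma_{\operatorname{dom}f^*}+c-\varepsilon\ \le\ f^{**}\ \le\ g^{**}\,\square\,\sigma_{\operatorname{dom}f^*}+c+\varepsilon.$$

*If also $\operatorname{dom}g^*\subset Q$, then the intersections with $Q$ are redundant and*

$$\overline{\operatorname{co}}g+c-\varepsilon\le\overline{\operatorname{co}}f\le\overline{\operatorname{co}}g+c+\varepsilon.$$

**Proof.** Theorem 3 gives (12) and $a\in\operatorname{dom}g^*$. Since $\operatorname{int}Q\subset\operatorname{dom}g^*$, that theorem also applies with $f$ and $g$ interchanged and the same $Q$. Therefore

$$g^*+\mathrm I_Q-c-\varepsilon\le f^*\le g^*+\mathrm I_Q-c+\varepsilon\quad\text{on }X^*.$$

The function $\mathrm I_Q$ is finite and continuous at a point of $\operatorname{dom}g^*$. So the formula for the conjugate of a sum [18] gives $(g^*+\mathrm I_Q)^*=g^{**}\,\square\,\sigma_{\operatorname{dom}f^*}$ on $X^{**}$, and the first assertion follows. If $\operatorname{dom}g^*\subset Q$, then $g^*+\mathrm I_Q=g^*$, which gives the second. ■

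The case $a=0$, $\varepsilon=0$ is the determination result in the abstract. If $f$ and $g$ are epi-pointed and bounded below, and $\overline{\operatorname{dom}f^*}=\overline{\operatorname{dom}g^*}$, then

$$s_0\bar f=s_0\bar g\quad\Longrightarrow\quad\overline{\operatorname{co}}f-\inf f=\overline{\operatorname{co}}g-\inf g.$$

These assumptions hold, for instance, whenever $f^*$ and $g^*$ are finite everywhere.

Criteria based on inclusions follow by letting $a$ vary. Part (i) below is the theorem of [3]. Part (ii) is an estimate for a single ε in the setting of [4].

**Corollary 5** (i) *Implication* (1) *holds for proper $f,g$ with $f$ epi-pointed.*

(ii) *Let $f,g$ be proper functions on a locally convex space, with $\partial_\varepsilon f\subset\partial_\varepsilon g$ for one $\varepsilon>0$. Then $g^*-f^*$ is finite on $\operatorname{dom}f^*$, and any two of its values there differ by at most ε.*

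**Proof.** (i) Theorem 3(a) applies with $Q=\overline{\operatorname{dom}f^*}$ and every $a\in\operatorname{dom}f^*$. By (12), $g^*-f^*$ equals a finite constant $c$ on $\operatorname{dom}f^*$, and $g^*=+\infty$ on $Q\setminus\operatorname{dom}f^*$. Hence $f^*=g^*+\mathrm I_Q-c$, and we conjugate as in the previous proof.

(ii) Each point of $\operatorname{dom}f^*$ is an ε-subgradient of $f$, hence of $g$, and so lies in $\operatorname{dom}g^*$. Let $a\ne p$ be in $\operatorname{dom}f^*$. Apply Proposition 2 and Lemma 1(i) to $f-a$ and $g-a$, with $E=\mathbb R(p-a)$, $Q=[0,p-a]$ and $\kappa=1$. As in the proof of Theorem 3, we obtain the inequality in (12) for this pair. Then interchange $a$ and $p$. ■

We now examine the hypotheses of Theorems 3 and 4.

**Example 1** (i) *The error ε is optimal.* On $\mathbb R$, let $f=\mathrm I_{\{0,1\}}$ and $g(x)=f(x)+\varepsilon x$. Both conjugates are finite everywhere, $\inf f=\inf g=0$, and $s_\varepsilon f=s_\varepsilon g=\mathrm I_{\{0,1\}}$. The envelopes differ by ε at $1$.

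(ii) *The condition $a\in\operatorname{dom}f^*$ cannot be dropped from Theorem 4.* On $\mathbb R^2$ with the $\ell^1$-norm, let

$$f(x)=\max\{x_1,2x_1\}+|x_2|,\qquad g(x)=f(x_1,x_2-1).$$

Both conjugates have domain $[1,2]\times[-1,1]$. Both $s_0f$ and $s_0g$ equal $1$ for $x_1\le0$ and $2$ for $x_1>0$. Yet the difference of these convex functions is not constant.

(iii) *The subgradients of $g$ must be taken in $Q$.* In the Euclidean plane let $e=(1,0)$ and $Q=\{p\mid|p_1-p_2|\le1/2\}$. Let $F$ be the conjugate of $\max\{0,p_1-1\}+\mathrm I_Q(p)$, so that $F(0)=0$ and $F(e)=1$.

Put $f=F$ on $\{0,e\}$ and $f=F+1$ elsewhere. Then $f$ is lsc, $f^*=F^*$, and $\partial f(e)=\{p\in Q\mid p_1\ge1\}$. Put $g(0)=0$, $g(e)=\sqrt5/2$ and $g=+\infty$ elsewhere.

Both $s_0f$ and $s_0g$ equal $0$ at the origin, $\sqrt5/2$ at $e$, and $+\infty$ elsewhere. Nevertheless (12) fails for $a=0$, $\varepsilon=0$ and $p=(2,2)$. Indeed, $f^*(0)=g^*(0)=0$, while $f^*(p)=1>2-\sqrt5/2=g^*(p)$.

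**Remark 1** Theorem 4(c) fails in every space without the RNP. By a theorem of Huff and Morris [10], a Banach space without the RNP contains a nonempty closed bounded set on which no nonzero continuous linear functional attains its supremum. Take such a set $A$ in $X\times\mathbb R$, and put $f(x)=\inf\{\tau\mid(x,\tau)\in A\}$.

The function $f$ is proper, lsc and bounded below, and its domain is bounded, so $\operatorname{dom}f^*=X^*$. If $p\in\partial f(x)$, then $(p,-1)$ would attain its supremum on $A$ at $(x,f(x))$. Hence $s_0f\equiv+\infty$, and the same is true for $g=f(\cdot-y)$ with $y\ne0$. The two envelopes have different domains.

Corollary 5(ii) does not require epi-pointedness. One might therefore expect ε-subdifferentials to make this assumption unnecessary for scalar data as well. The next example shows that they do not.

**Example 2** Let $X$ be infinite-dimensional. Split a normalized basic sequence into two sequences $(u_n)_{n\ge1}$ and $(v_n)_{n\ge1}$. Extend its coefficient functionals to elements $u_n^*,v_n^*\in X^*$ with norms bounded by some $L\geq1$. Put $D_1=1$, $D_{n+1}=2^{n+3}D_n$, and

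$$x_n=D_{n+1}u_n,\qquad y_n=2x_n-x_{n+1}-2D_nv_n,\qquad C=\{x_n,y_n\mid n\ge1\}.$$

For $j\in\{0,1\}$ define

$$\varphi_j(x_n)=4+j2^n,\qquad\varphi_j(y_n)=0,\qquad\varphi_j=+\infty\ \text{ outside }C.$$

Bounded subsets of $C$ are finite, so both functions are lsc. Both have infimum $0$.

Fix $j$ and $\varepsilon\in[0,1]$, and write $\alpha_n=\varphi_j(x_n)$, so that $2\alpha_n-\alpha_{n+1}=4$. Clearly $s_\varepsilon\varphi_j$ is $0$ at each $y_n$ and $+\infty$ outside $C$. We claim that

$$\frac{2-\varepsilon}{D_n}\le s_\varepsilon\varphi_j(x_n)\le\frac{5L}{D_n}.\tag{14}$$

For the lower bound, let $p\in\partial_\varepsilon\varphi_j(x_n)$. Averaging the ε-subgradient inequalities at $x_{n+1}$ and $y_n$ gives $-D_n\langle p,v_n\rangle\le-2+\varepsilon$.

For the upper bound, take

$$p=\frac{\alpha_n-\varepsilon}{D_{n+1}}u_n^*+\frac{\alpha_{n+1}}{D_{n+2}}u_{n+1}^*+\frac{2-\varepsilon}{D_n}v_n^*+\frac{\alpha_{n+1}}{D_{n+1}}v_{n+1}^*.\tag{15}$$

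This functional equals $\alpha_n-\varepsilon$ at $x_n$ and $\alpha_{n+1}$ at $x_{n+1}$. It is negative at $y_{n-1}$ if $n\ge2$, and it vanishes on the rest of $C$. Hence $\varphi_j^*(p)=0$ and $p\in\partial_\varepsilon\varphi_j(x_n)$. The third coefficient in (15) lies in $[1/D_n,2/D_n]$ and the other three lie in $[0,1/D_n]$. This proves (14). In particular $\partial\varphi_j(x_n)\neq\emptyset$, so

$$\overline{\operatorname{co}}\varphi_j(x_n)=4+j2^n.\tag{16}$$

Next, the domains of the two conjugates have the same closure. We have $\operatorname{dom}\varphi_0^*\subset\operatorname{dom}\varphi_1^*$ because $\varphi_0\le\varphi_1$. Conversely, the functional $w_N=\sum_{n\ge N}2^nu_n^*/D_{n+1}$ agrees with $\varphi_1-\varphi_0$ at all but finitely many points of $C$. So $p-w_N\in\operatorname{dom}\varphi_0^*$ whenever $p\in\operatorname{dom}\varphi_1^*$, and $\|w_N\|\to0$.

Finally, let $X=\ell^1$, a space with the RNP, and use the canonical basis. The functional (15) then has norm exactly $(2-\varepsilon)/D_n$. Thus

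$$s_\varepsilon\varphi_0=s_\varepsilon\varphi_1\quad\text{on }\ell^1,\ \text{ for every }\varepsilon\in[0,1],$$

although by (16) the difference of the envelopes is unbounded on $C$.

**Proposition 6** *For a Banach space $X$ and $\varepsilon>0$, the following are equivalent.*

(i) *$X$ is finite-dimensional.*

(ii) *For all proper functions $f,g$ on $X$ that are bounded below and satisfy $\operatorname{dom}g^*\subset\overline{\operatorname{dom}f^*}$,*

$$s_\varepsilon g\le s_\varepsilon f\quad\Longrightarrow\quad\overline{\operatorname{co}}g-\inf g\le\overline{\operatorname{co}}f-\inf f+\varepsilon.$$

**Proof.** Assume (i). Let $E$ be the linear span of $\operatorname{dom}f^*$, and let $Q=\overline{\operatorname{dom}f^*}$. Since $0\in\operatorname{dom}f^*$, the interior of $Q$ in $E$ is the relative interior of $\operatorname{dom}f^*$. Hence (3) holds. All ε-subgradients of $f$ and $g$ lie in $Q$, and $g_Q=\overline{\operatorname{co}}g$. Proposition 2 and Lemma 1(i) give $\overline{\operatorname{co}}g-\inf g\le f-\inf f+\varepsilon$, and (ii) follows by passing to the envelope.

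Now let $X$ be infinite-dimensional. By rescaling the functions we may take $\varepsilon=1$. With the notation of Example 2, put $g=\varphi_1$ and $f=3L\varphi_0$. Since $\varphi_0$ is bounded on $C$, we have $\operatorname{dom}f^*=\operatorname{dom}\varphi_0^*$, so the condition on the domains holds. By (14),

$$s_1f(x_n)=3L\,s_{1/(3L)}\varphi_0(x_n)\ge\frac{6L-1}{D_n}\ge\frac{5L}{D_n}\ge s_1g(x_n).$$

At all other points $s_1f=s_1g$. However, by (16), $\overline{\operatorname{co}}g(x_n)\to+\infty$ while $\overline{\operatorname{co}}f(x_n)=12L$. So (ii) fails. ■

## 4 Application to the recovery of the lsc convex envelope

The formulas of [3, Section 4] build $\overline{\operatorname{co}}f$ from chains of subgradients. The construction below uses only the scalar function $s_\varepsilon f$ and the set $Q=\overline{\operatorname{dom}f^*}$. We assume that $Q$ is weak\* closed. This is automatic if $X$ is reflexive or if $f^*$ is finite everywhere.

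Write $s=s_\varepsilon f$. For $h:X\to[0,+\infty]$ define

$$Sh(x):=\varepsilon+\inf_{y\in X}\{h(y)+s(x)\|x-y\|\}\quad\text{if }s(x)<+\infty,$$

and $Sh(x):=+\infty$ otherwise.

**Theorem 7** *Let $f$ be proper, epi-pointed and bounded below, with $Q=\overline{\operatorname{dom}f^*}$ weak\* closed. Assume either that $\varepsilon>0$, or that $\varepsilon=0$, $X$ has the RNP, and $f$ is lsc and attains its infimum. Choose $z\in X$ with $s(z)=0$, and put*

$$h_0:=\sigma_Q(\cdot-z),\qquad h_{n+1}:=\operatorname{co}\big(\min\{h_n,Sh_n\}\big),\qquad h:=\inf_nh_n.$$

*Then*

$$\overline{\operatorname{co}}f-\inf f-\varepsilon\ \le\ \overline{\operatorname{co}}h\ \le\ \overline{\operatorname{co}}f-\inf f+\varepsilon.$$

**Proof.** Assume that $\inf f=0$, and write $F=\overline{\operatorname{co}}f$. Since $\partial_\varepsilon f(z)$ is closed, the condition $s(z)=0$ means that $f(z)\le\varepsilon$. In particular, such a point $z$ exists.

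We first show by induction that $h_n\ge F-\varepsilon$. For $n=0$ this follows from $F(x)\le F(z)+\sigma_Q(x-z)$. Suppose that it holds for $n$, and let $s(x)<+\infty$. Every $p\in\partial_\varepsilon f(x)$ satisfies $F(y)\ge f(x)-\varepsilon+\langle p,y-x\rangle$ for all $y$. Hence

$$F(y)+s(x)\|x-y\|\ge f(x)-\varepsilon\quad\text{for all }y\in X,$$

and therefore $Sh_n(x)\ge F(x)-\varepsilon$. As $F$ is convex, $h_{n+1}\ge F-\varepsilon$. This proves the lower estimate.

The functions $h_n$ are convex, nonnegative and nonincreasing in $n$, and they vanish at $z$. So $h$ is proper and convex, with $\inf h=0$. Since $h\le h_0$ and $Q$ is weak\* closed, we have $\operatorname{dom}h^*\subset\operatorname{dom}h_0^*=Q$.

Let $s(x)<+\infty$. Passing to the limit in $h_{n+1}(x)\le\varepsilon+h_n(y)+s(x)\|x-y\|$, we see that $h(x)$ is finite and

$$h(x)-\varepsilon-s(x)\|y-x\|\le h(y)\quad\text{for all }y\in X.$$

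The left-hand side is concave and continuous in $y$. By the Hahn–Banach theorem, some continuous affine function lies between the two sides. Its linear part has norm at most $s(x)$ and belongs to $\partial_\varepsilon h(x)\subset Q$. Thus

$$d(0,Q\cap\partial_\varepsilon h(x))\le s(x)=d(0,Q\cap\partial_\varepsilon f(x))\quad\text{for all }x\in X.$$

Theorem 3(b) or (c), with $g=h$ and $a=0$, now gives $\overline{\operatorname{co}}h\le F+\varepsilon$. ■
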